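\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Existence of Smooth Log-Sobolev Targets\\ for the Riemannian Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantee of Gatmiry and Vempala for the Riemannian Langevin Algorithm needs a target that satisfies a log-Sobolev inequality with constant $\alpha$ and has an $L$-gradient Lipschitz potential. We show that many natural geometries carry no such target. If one exists on a complete $n$-manifold, then balls of radius $r$ have volume $O(r^{nL/\alpha})$. A homogeneous manifold carries one exactly when it is the product of a Euclidean space and a compact manifold. A semialgebraic convex body carries one, in the metric of some self-concordant barrier, exactly when it is a polytope. For polytopes with the log barrier, the best ratio $L/\alpha$ is linear in the bit size in the worst case, up to a polynomial in the number of constraints. The lower bound already holds for quadrilaterals, and on polygons with more sides it holds for every barrier of bounded parameter. Finally, both obstructions on convex bodies disappear if the barrier is replaced by its exponential: every convex body then carries a nearly uniform target with polynomially bounded parameters.
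\end{abstract}

\section{Introduction}

A Riemannian metric can turn a constrained sampling problem into an unconstrained one, by moving the boundary of the domain to infinite distance. One then hopes to apply the theory of Langevin algorithms, which in Euclidean space rests on two properties of the target: isoperimetry and smoothness. In $\R^n$ the Gaussian has both. On a curved space it is not clear that anything does.
\begin{center}
{\em Which geometries carry a density that is both smooth and log-Sobolev?}
\end{center}

Vempala and Wibisono~\cite{VW19} showed that these two properties suffice for the Euclidean Langevin algorithm. Their analysis was carried over to products of spheres in~\cite{LE23}, and to other manifolds, under further assumptions, in~\cite{WLP20}. Gatmiry and Vempala~\cite{GV22} treat the Riemannian Langevin Algorithm (RLA), which alternates geodesic gradient steps with Brownian increments, on self-concordant Hessian manifolds. Suppose that the target $e^{-F}dv_g$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha\le1$, and that $\|\nabla^2F\|\le L_2$ and $\|\nabla^3F\|\le L_3$ with $L_2,L_3\ge1$. For constant self-concordance parameters, their bound on the number of steps needed to reach KL divergence $\delta$ is, up to a logarithm,
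\begin{equation}\label{eq:GV}
\frac{n^{5/2}L_2+\sqrt n\,L_2^2+nL_3}{\alpha^2\delta}.
\end{equation}
They propose this as a sampling analogue of the interior-point method, apply it to polytopes with the log barrier, and note that their techniques extend to other convex bodies with similar barriers. The reach of this program depends on two questions.
\begin{enumerate}
\item For which manifolds, and which convex bodies and barriers, does any target meet the hypotheses?
\item When one does, how small can $L_2/\alpha$ be?
\end{enumerate}

\begin{definition}[Admissible target]
Let $(\M,g)$ be a complete connected Riemannian manifold without boundary. A probability measure $\nu=e^{-F}dv_g$ with $F\in C^2(\M)$ is \emph{$(L,\alpha)$-admissible} if $\|\nabla^2F\|\le L$ everywhere and $\nu$ satisfies LSI with constant $\alpha$. It is \emph{admissible} if this holds for some $L<\infty$ and $\alpha>0$.
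\end{definition}

Each requirement is easy to meet alone. The density proportional to $e^{-d(o,x)^2}$ satisfies LSI whenever the Ricci curvature is bounded below~\cite{Wan01}, and sufficient conditions for LSI in Hessian metrics are given in~\cite{KM16,CKP26}. The uniform measure on a convex body is smooth in the usual barrier metrics (Lemma~\ref{lem:J}). On a polytope it also satisfies Cheeger and Poincar\'e inequalities in the log barrier metric~\cite{LV18,GSTY26}, although LSI fails already on an interval~\cite{GV22}.

The closest obstruction that we know comes from optimization. On a hyperbolic ball of radius $r$, a smooth, strongly geodesically convex function has condition number $\Omega(r)$, so there is no such function on all of hyperbolic space~\cite{HM21,CB22,CB23}. These arguments use convexity and negative curvature. A log-Sobolev potential need not be convex, and barrier metrics have curvature of both signs. Our first theorem assumes neither.

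\begin{theorem}[General manifolds]\label{thm:volume}
If an $n$-dimensional manifold $\M$ carries an $(L,\alpha)$-admissible target, then for every $o\in\M$,
\[
v_g(B(o,r))=O(r^{nL/\alpha})\qquad\text{as }r\to\infty .
\]
\end{theorem}

The Gaussian on $\R^n$ attains the exponent. For spaces with many symmetries we obtain an exact answer. Call $\M$ \emph{cocompact} if the images of some compact set under the isometries of $\M$ cover $\M$. Every homogeneous manifold is cocompact.

\begin{theorem}[Cocompact manifolds]\label{thm:split}
A cocompact manifold carries an admissible target if and only if it is isometric to $\R^k\times\mathcal N$ with $k\ge0$ and $\mathcal N$ compact.
\end{theorem}

This excludes every contractible homogeneous space that is not flat. Examples are hyperbolic space, the positive definite matrices of size at least two with the affine-invariant metric, and the Heisenberg group, whose volume growth is polynomial. The conclusions of Theorems~\ref{thm:volume} and~\ref{thm:split} resemble those known for shrinking Ricci solitons~\cite{CZ10} and for nonnegative Ricci curvature~\cite{CG71}, respectively.

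\paragraph{Convex bodies with barriers.}
A convex body here is a nonempty bounded open convex set $K\subset\R^n$.

\begin{definition}
A smooth function $\phi:K\to\R$ is \emph{self-concordant} if it tends to infinity at $\partial K$, the metric $g=D^2\phi$ is positive definite, and $\|D^3\phi\|_g\le2$. It is a \emph{$\vartheta$-barrier}, $\vartheta\ge1$, if also $\|D\phi\|_g^2\le\vartheta$. A self-concordant function is \emph{regular} if $\|D^4\phi\|_g$ and $\|D^5\phi\|_g$ are bounded by an absolute constant.
\end{definition}

The metric of a regular function is second-order self-concordant in the sense of~\cite{GV22}, with constant parameters. Our negative results do not assume regularity.

\begin{theorem}[Barrier metrics]\label{thm:bodies}
Suppose that the metric of some $\vartheta$-barrier on $K$ carries an $(L,\alpha)$-admissible target.
\begin{enumerate}
\item[(a)] As $\tau\to0$, there are polytopes $Q$ with $O(\log^{nL/\alpha}(1/\tau))$ vertices and $(1-\tau)K\subset Q\subset K$.
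\item[(b)] The second fundamental form vanishes on every $C^2$ hypersurface contained in $\partial K$.
\item[(c)] If $K$ is semialgebraic, then it is a polytope.
\end{enumerate}
\end{theorem}

So on a ball of dimension at least two, or on any bounded spectrahedron other than a polytope, the hypotheses behind~\eqref{eq:GV} fail for every barrier and every target.

\paragraph{Polytopes.}
On a polytope the obstruction becomes quantitative. We keep the normalization $L\ge1\ge\alpha$ of~\cite{GV22}, and note that~\eqref{eq:GV} is at least $(L_2/\alpha)^2/\delta$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $0<\eta\le1/2$ and $L\ge1\ge\alpha>0$.
\begin{enumerate}
\item[(a)] On the quadrilateral $Q_\eta=\{x>0,\ y>0,\ \eta<x+y<1\}$ with the log barrier metric, every $(L,\alpha)$-admissible target has
\[
L/\alpha\ge c\log(1/\eta).
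\]
\item[(b)] For every even $N\ge2$ there is a polygon with at most $2N+1$ sides such that, in the metric of any $\vartheta$-barrier with $\vartheta\le cN/\log^2N$, every $(L,\alpha)$-admissible target has
\[
L/\alpha\ge \frac{c\log(1/\eta)}{\sqrt\vartheta\,\log N}.
\]
If $1/\eta$ is an integer, its constraints have integer coefficients of $O(\log(N/\eta))$ bits.
\end{enumerate}
\end{theorem}

Hence no choice of target bounds~\eqref{eq:GV} in terms of the dimension, the number of constraints and the accuracy. Rounding does not help, since the statement is affine-invariant. This is a sampling counterpart of the fact that path-following interior-point methods are not strongly polynomial~\cite{ABGJ18,AGV22}, though the mechanism is different and works in the plane. The next theorem matches the lower bound, and gives the converse of Theorem~\ref{thm:bodies}(c).

\begin{theorem}[Upper bound]\label{thm:upper}
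Let $P=\{x\in\R^n:Ax>b\}$ be a nonempty bounded polytope with $m$ integer constraints and no zero row in $A$. Let $U$ be the largest absolute value of a subdeterminant of $(A\,|\,b)$, and let $\mu$ be the uniform probability measure on $P$. For each $0<\delta\le1$ there is a target $\nu=e^{-F}dv_g$ with $\nu\le e^\delta\mu$ which, in the log barrier metric, satisfies
\[
\|\nabla^2F\|,\ \|\nabla^3F\|=O\big(n+\delta\log(mU)\big),\qquad 1/\alpha\le(m/\delta)^{O(1)} .
\]
\end{theorem}

The condition $\nu\le e^\delta\mu$ gives $\mathrm{KL}(\rho\,\|\,\mu)\le\mathrm{KL}(\rho\,\|\,\nu)+\delta$ for every $\rho$. A sampler for $\nu$ is therefore a sampler for $\mu$.

\paragraph{Beyond barriers.}
The main theorem of~\cite{GV22} does not require a finite barrier parameter. Giving it up removes both obstructions.

\begin{theorem}[Exponentiated barriers]\label{thm:exp}
Let $\phi$ be a regular $\vartheta$-barrier on $K$ with $\min\phi=0$, and let $\mu$ be uniform on $K$. Then $\psi=8\vartheta e^{\phi/(2\vartheta)}$ is a regular self-concordant function. For each $0<\delta\le1$ there is a target $\nu=e^{-F}dv_g$ with $\nu\le e^\delta\mu$ which, in the metric $g=D^2\psi$, satisfies
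\[
\|\nabla^2F\|,\ \|\nabla^3F\|=O(n),\qquad 1/\alpha\le(2n\vartheta/\delta)^{O(1)} .
\]
Every convex body has such a $\phi$ with $\vartheta=n$.
\end{theorem}

This target is a rescaled form of the density $e^{-e^{\phi}}$ suggested in~\cite{GV22} for the metric $D^2\phi$. On a curved body, Theorem~\ref{thm:bodies} shows that the metric has to change along with the density.

\begin{remark}
Our negative results concern the hypotheses and parameters of convergence guarantees. They apply to any analysis, of any algorithm, that assumes LSI and a global Hessian bound in a complete metric. They are not lower bounds on the actual running time of RLA.
\end{remark}

\subsection{Approach}

LSI forces the gradient of $F$ to grow with the distance from the bulk of $\nu$. Where the gradient is large and the Hessian is bounded, the direction of the gradient is an almost parallel vector field. Curvature prevents such fields from existing.

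For Theorem~\ref{thm:volume} we use an averaged form of this idea. Integration by parts bounds the mean of $\|\nabla F\|^2$ at every temperature. Herbst's argument, applied to $F$ itself, then shows that $\int e^{-\beta F}dv_g$ grows only polynomially as $\beta\to0$. To deduce Theorem~\ref{thm:bodies} we count separated points near $\partial K$. This step adapts the link between volume growth and polytopal approximation that Vernicos~\cite{Ver17} found in Hilbert geometry.

For Theorem~\ref{thm:lower} we use a pointwise form. Any two points where $\|\nabla F\|=O(L)$ are within distance $O(L/\alpha)$ of each other. Our polygons have two curved regions at distance about $\log(1/\eta)$, and each region forces the gradient to be small.

For Theorem~\ref{thm:upper} we embed $P$ isometrically in $\R^m$ by the logarithms of the slacks, and weight the uniform measure by an ambient Gaussian. The Hessian of the weight's potential is controlled by the normal component of the position vector. We show that this component is bounded in terms of the bit size, although the position vector is unbounded.

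\section{Preliminaries}

\subsection{Notation}
Euclidean derivatives are written $D$, and covariant derivatives $\nabla$. The Riemannian distance, open balls, volume and Laplacian are $d$, $B(p,r)$, $v_g$ and $\Delta$. Lebesgue measure is $\vol$. Norms of tensors are operator norms with respect to $g$. For a symmetric tensor this norm is attained with all arguments equal. The symbol $\lesssim$ hides an absolute constant.

\subsection{Self-concordant geometry}
Let $\phi$ be self-concordant on $K$, with minimizer $x^*$ and local norm $\|\cdot\|_x$. We use three standard facts~\cite[Chapter 4]{Nes04}.
\begin{enumerate}
\item[(S1)] If $r=\|y-x\|_x<1$, then $y\in K$ and $(1-r)^2g(x)\preceq g(y)\preceq(1-r)^{-2}g(x)$.
\item[(S2)] If $\|D\phi(x)\|\le1/4$, then $\|x-x^*\|_x\le1/3$, and hence $\phi(x)-\phi(x^*)\le1/12$.
\item[(S3)] If $\phi$ is a $\vartheta$-barrier, then $e^{-\phi/\vartheta}$ is concave. Moreover, $D\phi(x)[y-x]\le\vartheta$ and $\|y-x^*\|_{x^*}\le3\vartheta$ for all $x\in K$ and $y\in\overline K$.
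\end{enumerate}

\begin{lemma}\label{lem:geo}
Let $g=D^2\phi$ with $\phi$ self-concordant on $K$.
\begin{enumerate}
\item[(a)] If $\ell$ is affine and positive on $K$, then $\log\ell$ is $1$-Lipschitz. The metric is complete.
\item[(b)] $B(x,1/2)$ contains $\{y:\|y-x\|_x\le1/3\}$. Its volume is at least $v_n=(2/9)^n\omega_n$, where $\omega_n$ is the volume of the Euclidean unit ball.
\item[(c)] Let $\Gamma_u=\frac12g^{-1}Dg(u)$ be the Christoffel operator. The curvature tensor is $R(u,v)=-[\Gamma_u,\Gamma_v]$, and $\mathrm{Ric}\succeq-2ng$.
\item[(d)] Let $\phi$ be a $\vartheta$-barrier, $o\in K$ and $a,\tau\in(0,1]$. If $z$ and $o-a(z-o)$ lie in $\overline K$, then
\[
d\big(o,\ z+\tau(o-z)\big)\lesssim\sqrt\vartheta\,\log\frac{2}{a\tau}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (S1), $\ell$ is positive on the open unit ellipsoid at $x$, so $\|D\ell\|\le\ell(x)$. On $B(o,r)$ we therefore have $\ell\ge e^{-r}\ell(o)$ for all such $\ell$. Hence balls are relatively compact in $K$.

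(b) By (S1), a segment from $x$ within this ellipsoid has length at most $\log(3/2)<1/2$. On the ellipsoid, $\sqrt{\det g}\ge(2/3)^n\sqrt{\det g(x)}$.

(c) Substitute $D_u\Gamma_v=-2\Gamma_u\Gamma_v+\frac12g^{-1}D^2g(u,v)$ into $R(u,v)=D_u\Gamma_v-D_v\Gamma_u+[\Gamma_u,\Gamma_v]$. Since $\|\Gamma_u\|\le\|u\|$, the sectional curvatures are at least $-2$.

(d) Put $x_t=o+t(z-o)$. If $s<t$ and $[2s-t,2t-s]\subset[-a,1]$, then Cauchy--Schwarz and (S3) give
\[
d(x_s,x_t)^2\le\big(D\phi(x_t)-D\phi(x_s)\big)[x_t-x_s]\le2\vartheta .
\]
The interval $[0,1-\tau]$ splits into $O(\log\frac2{a\tau})$ such intervals $[s,t]$.
\end{proof}

\subsection{Isoperimetry}
Write $\mathcal E(h)=\int\|\nabla h\|^2d\nu$ and $\Ent_\nu(f)=\E_\nu[f\log f]-\E_\nu f\log\E_\nu f$. LSI with constant $\alpha$ means that
\[
\Ent_\nu(h^2)\le\frac2\alpha\,\mathcal E(h)
\]
for all compactly supported Lipschitz $h$. On a complete manifold it extends, by cutoff, to bounded locally Lipschitz $h$. It implies that every $1$-Lipschitz $u$ is integrable and satisfies~\cite[Section 5.4]{BGL14}
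\begin{equation}\label{eq:herbst}
\nu(u\ge\E_\nu u+t)\le e^{-\alpha t^2/2}\qquad(t\ge0).
\end{equation}
Applying this to $u=\pm d(\cdot,S_1)$ gives, for sets $S_1,S_2$ of positive measure,
\begin{equation}\label{eq:twosets}
d(S_1,S_2)\le\sqrt{\frac2\alpha\log\frac1{\nu(S_1)}}+\sqrt{\frac2\alpha\log\frac1{\nu(S_2)}} .
\end{equation}

\section{Volume growth and splitting}

\subsection{Bounding the volume of balls}

\begin{lemma}\label{lem:partition}
Let $\nu=e^{-F}dv_g$ be $(L,\alpha)$-admissible and $F_+=\max(F,0)$. Then $\E_\nu F_+<\infty$, and for $0<\beta<1$,
\[
\int_\M e^{-\beta F}dv_g\le e^{\E_\nu F_+}\,\beta^{-nL/(2\alpha)} .
\]
\end{lemma}

\begin{proof}
The Hessian bound gives $F\le C(1+d(o,\cdot)^2)$ for some $C$, so $\E_\nu F_+<\infty$ by~\eqref{eq:herbst}.

Fix $T>0$ and let $u=\min(F_+,T)$. Almost everywhere, $\nabla u$ equals $\nabla F$ or $0$. For $0<s<1$, let $\Lambda(s)=\log\E_\nu e^{su}$ and $d\nu_s=e^{su-\Lambda(s)}d\nu$. Take a compactly supported cutoff $0\le\zeta\le1$ that equals $1$ on $B(o,R)$ and has $\|\nabla\zeta\|\le1/R$. The divergence of $\zeta^2e^{su-F}\nabla F$ integrates to zero. Since $\Delta F\le nL$, the quantity $I=\int\zeta^2\|\nabla F\|^2d\nu_s$ satisfies
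\[
(1-s)I\le\int\big(\zeta^2\Delta F+2\zeta\langle\nabla\zeta,\nabla F\rangle\big)d\nu_s\le nL+\frac2R\sqrt I .
\]
Letting $R\to\infty$ gives $\int\|\nabla F\|^2d\nu_s\le nL/(1-s)$. Now LSI for $h=e^{su/2}$ yields
\[
s\Lambda'(s)-\Lambda(s)\le\frac{s^2}{2\alpha}\cdot\frac{nL}{1-s},
\qquad\text{that is,}\qquad
\Big(\frac{\Lambda(s)}s\Big)'\le\frac{nL}{2\alpha(1-s)} .
\]
We have $\Lambda\ge0$, and $\Lambda(s)/s\to\E_\nu u$ as $s\to0$. Hence
\[
\Lambda(s)\le\frac{\Lambda(s)}{s}\le\E_\nu F_++\frac{nL}{2\alpha}\log\frac1{1-s}.
\]
Take $s=1-\beta$, let $T\to\infty$, and use $\int e^{-\beta F}dv_g\le\E_\nu e^{sF_+}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
For $t>1$, Lemma~\ref{lem:partition} with $\beta=1/t$ gives
\[
v_g\{F\le t\}\le e^{1+\E_\nu F_+}\,t^{nL/(2\alpha)}.
\]
The ball $B(o,r)$ lies in this set for $t=O(r^2)$.
\end{proof}

Only the one-sided bound $\nabla^2F\preceq Lg$ was used. The same is true of the next proof.

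\subsection{From volume growth to the shape of the body}

\begin{proof}[Proof of Theorem~\ref{thm:bodies}]
Constants in this proof may depend on the body, the barrier and the target. Assume $0\in K$, so that $-aK\subset K$ for some $a\in(0,1]$. For small $\tau$, Lemma~\ref{lem:geo}(d) places the surface $S_\tau=(1-\tau)\partial K$ in a ball of radius $O(\log(1/\tau))$ about $0$. Call a set \emph{separated} if its points are at pairwise distance at least $1$. By Lemma~\ref{lem:geo}(b) and Theorem~\ref{thm:volume},
\begin{equation}\label{eq:packing}
\text{every separated subset of $S_\tau$ has $O(\log^{nL/\alpha}(1/\tau))$ points.}
\end{equation}

(a) Let $X$ be a maximal separated subset of $S_\tau$, and let $Q\subset K$ be its convex hull. Let $u$ be a linear functional with $\max_{\overline K}u=1$, attained at $z$. Some $q\in X$ is within distance $1$ of $(1-\tau)z$. Lemma~\ref{lem:geo}(a) with $\ell=1-u$ gives $1-u(q)\le e\tau$. Comparing support functions, we get $(1-e\tau)K\subset Q$. Rescaling $\tau$ proves (a).

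(b) Suppose that the second fundamental form is nonzero at some point and in some direction. Take a short $C^2$ arc $z(t)$, $0\le t\le1$, in the hypersurface, starting at that point in that direction. Let $u_t$ be the supporting linear functional with $u_t(z(t))=1$. Then $u_t(z'(t))=0$. If the arc is short enough, continuity gives $c>0$ such that $u_t(z''(s))\le-2c$ for all $s,t$. Therefore $1-u_t(z(s))\ge c(s-t)^2$. The points $q_t=(1-\tau)z(t)$ satisfy
\[
1-u_t(q_t)=\tau,\qquad 1-u_t(q_s)\ge\tau+(1-\tau)c(s-t)^2 .
\]
By Lemma~\ref{lem:geo}(a), $d(q_s,q_t)\ge1$ once $|s-t|\ge C\sqrt\tau$. This gives $\Omega(\tau^{-1/2})$ separated points, contradicting~\eqref{eq:packing}.

(c) The semialgebraic set $\partial K$ is a finite union of connected smooth submanifolds~\cite[Section 2.9]{BCR98}. Those of dimension $n-1$ are dense in $\partial K$. By (b), each of them lies in a hyperplane, which supports $K$. So finitely many supporting hyperplanes cover $\partial K$, and $K$ is a polytope.
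\end{proof}

\subsection{Cocompact manifolds}

Call a function on a manifold \emph{geodesically affine} if its Riemannian Hessian vanishes.

\begin{lemma}\label{lem:lip}
Let $\mathcal N$ be cocompact, with no nonconstant geodesically affine function. Then there is a constant $C_{\mathcal N}$ such that $\sup\|\nabla f\|\le C_{\mathcal N}\sup\|\nabla^2f\|$ for all $f\in C^2(\mathcal N)$.
\end{lemma}

\begin{proof}
Otherwise there are $f_j$ and $p_j$ with $f_j(p_j)=0$, $\|\nabla f_j(p_j)\|=1$ and $\sup\|\nabla^2f_j\|\to0$. After composing with isometries, we may assume that the $p_j$ stay in a compact set. By Arzel\`a--Ascoli, a subsequence converges in $C^1_{\rm loc}$ to some $f$. Along a curve of length $l$, the field $\nabla f_j$ differs from its parallel transport by at most $l\sup\|\nabla^2f_j\|$. So $\nabla f$ is a parallel unit field, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
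The normalized volume of a compact connected manifold satisfies LSI, and LSI tensorizes~\cite{BGL14}. Its product with a Gaussian is therefore admissible.

Conversely, let the gradients of the geodesically affine functions on $\M$ form a space of dimension $k$. These fields are parallel, and their flows split $\M$ isometrically as $\R^k\times\mathcal N$ (see~\cite{Inn82}). By the choice of $k$, the factor $\mathcal N$ has no nonconstant geodesically affine function. Isometries of $\M$ preserve this space of fields, so they induce isometries of $\mathcal N$. Thus $\mathcal N$ is cocompact.

Let $\nu=e^{-F}dv_g$ be $(L,\alpha)$-admissible. By Lemma~\ref{lem:lip}, each function $F(x,\cdot)$ is $C_{\mathcal N}L$-Lipschitz on $\mathcal N$. So the marginal density $p(y)=\int e^{-F(x,y)}dx$ satisfies
\[
p(y)\ge p(y_0)\,e^{-C_{\mathcal N}L\,d(y,y_0)} .
\]
By cocompactness, the volumes of unit balls in $\mathcal N$ are bounded below. If $\mathcal N$ were unbounded, the $1$-Lipschitz function $d(y,y_0)$ would exceed $r$ with probability at least $e^{-O(r)}$ for all large $r$. This contradicts~\eqref{eq:herbst}. So $\mathcal N$ is bounded and complete, hence compact.
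\end{proof}

\section{Bounding the condition number from below}

In this section $n=2$, the metric is the Hessian of a self-concordant function, and $\nu=e^{-F}dv_g$ is $(L,\alpha)$-admissible with $L\ge1\ge\alpha$.

\subsection{Points with small gradient are close}

We test LSI on a bump function. A similar test underlies the connection between log-Sobolev and Polyak--\L{}ojasiewicz constants in $\R^n$~\cite{CS24}.

\begin{lemma}\label{lem:twopoints}
For all points $p$ and $q$,
\[
\alpha\,d(p,q)\lesssim\|\nabla F(p)\|+\|\nabla F(q)\|+L .
\]
\end{lemma}

\begin{proof}
By (S1), there is a Lipschitz function $\zeta$ supported in $\{y:\|y-p\|_p\le1/3\}\subset B(p,1)$ with $\int\zeta^2dv_g=1$ and $\int\|\nabla\zeta\|^2dv_g\lesssim1$. Let $h=\zeta e^{F/2}$, so that $\E_\nu h^2=1$. Jensen's inequality and LSI give
\[
\log\frac1{\nu(B(p,1))}\le\Ent_\nu(h^2)\le\frac2\alpha\int\big\|\nabla\zeta+\tfrac12\zeta\nabla F\big\|^2dv_g\lesssim\frac{(\|\nabla F(p)\|+L)^2}{\alpha}.
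\]
The same holds at $q$. Apply~\eqref{eq:twosets} to the two unit balls, and use $\alpha\le L$ to absorb their radii.
\end{proof}

\subsection{The log barrier of a quadrilateral}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Since $L/\alpha\ge1$, we may assume that $\eta$ is below an absolute constant. In two dimensions, Lemma~\ref{lem:geo}(c) gives the Gauss curvature
\[
\mathcal K=-\frac1{4(\det g)^2}\det\begin{pmatrix}\phi_{xx}&\phi_{xy}&\phi_{yy}\\ \phi_{xxx}&\phi_{xxy}&\phi_{xyy}\\ \phi_{xxy}&\phi_{xyy}&\phi_{yyy}\end{pmatrix}.
\]
Write $t=x+y$. For a metric of the form $x^{-2}dx^2+y^{-2}dy^2+k(t)\,dt^2$, this becomes
\begin{equation}\label{eq:gauss}
\mathcal K=\frac{k(t)+tk'(t)/2}{x^3y^3(\det g)^2}.
\end{equation}
The metric of $Q_\eta$ has this form with $k=(t-\eta)^{-2}+(1-t)^{-2}$. As $\eta\to0$ it has two limits, with smooth convergence on compact sets.
\begin{itemize}
\item In the original coordinates, the limit has $k=t^{-2}+(1-t)^{-2}$ on $0<t<1$. The numerator of~\eqref{eq:gauss} is $(1-t)^{-3}>0$.
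\item In the coordinates $(x/\eta,y/\eta)$, the limit has $k=(t-1)^{-2}$ on $t>1$. The numerator is $-(t-1)^{-3}<0$.
\end{itemize}
In each limit, fix a small closed coordinate disc whose total curvature has absolute value in $(0,1)$. For small $\eta$, each corresponding disc in $Q_\eta$ has perimeter $O(1)$ and total curvature $\theta$ with $1\lesssim|\theta|\le1$.

Parallel transport around the boundary of such a disc is a rotation by $\theta$. At a boundary point $p$, the Hessian bound therefore gives
\[
2|\sin(\theta/2)|\,\|\nabla F(p)\|\le L\cdot\text{perimeter}\lesssim L .
\]
We obtain points $p$ and $q$, one on each disc, at which $\|\nabla F\|\lesssim L$. Since $\log x$ is $1$-Lipschitz, $d(p,q)\ge\log(1/\eta)-O(1)$. Lemma~\ref{lem:twopoints} finishes the proof.
\end{proof}

\subsection{General barriers}

For an unknown barrier we cannot compute the curvature. We detect it by an excess of area instead.

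\begin{lemma}\label{lem:area}
If $v_g(B(p,R))>10R^2$, then $\|\nabla F(p)\|\le100LR$.
\end{lemma}

\begin{proof}
Suppose that $\|\nabla F(p)\|>100LR$. Rescale the metric, and shift and rescale $F$, so that $R=1$, $F(p)=0$, $\|\nabla F(p)\|=1$ and $\|\nabla^2F\|\le1/100$. On $B(p,10)$ we have $0.9\le\|\nabla F\|\le1.1$. There the field $Y=\nabla F/\|\nabla F\|^2$ satisfies
\[
\|Y\|\le1.2,\qquad\|\nabla Y\|\le\|\nabla^2F\|/\|\nabla F\|^2\le1/81 .
\]
Its flow $\Theta_t$ is defined on $B(p,5)$ for $|t|\le2$. It satisfies $F(\Theta_tx)=F(x)+t$ and $\|d\Theta_t\|\le e^{2/81}\le1.1$.

For $x\in B(p,1)$ we have $|F(x)|\le1.1$. Let $\pi(x)=\Theta_{-F(x)}(x)$, a point of the level curve $\{F=0\}$. The differential of $\pi$ is the orthogonal projection onto $\nabla F(x)^\perp$ followed by $d\Theta_{-F(x)}$, so its norm is at most $1.1$. Since $\pi(p)=p$, the map $\pi$ sends $B(p,1)$ into the arc $S$ of the level curve that extends a length $1.1$ on either side of $p$. Hence
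\[
B(p,1)\subset\{\Theta_t(y):y\in S,\ |t|\le1.1\}.
\]
The right side has area at most $2.2\cdot2.2\cdot1.1\cdot1.2<10$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $t_j=j/N$ and $z_j=(t_j,t_j^2)$ for $0\le j\le N$, and let $T(x,y)=(\eta x,\eta^2y)$. Let $P$ be the interior of the convex hull of all the points $z_j$ and $Tz_j$. It has at most $2N+1$ sides, with coefficients of the stated size. It lies in the region $\{y>x^2\}$, which $T$ preserves.

The point $o=(1/2,3/8)$ is interior to the fixed triangle with vertices $z_0,z_{N/2},z_N$. Put $\tau=1/(4N^2)$ and $q_j=z_j+\tau(o-z_j)$. By Lemma~\ref{lem:geo}(d), all the balls $B(q_j,1/2)$ lie in $B(o,R)$, where $R=C\sqrt\vartheta\log N$ and $C$ is absolute. The affine function $\ell_j(x,y)=y-2t_jx+t_j^2$ is positive on $\{y>x^2\}$, and for $k\ne j$,
\[
\ell_j(q_j)=\tau\ell_j(o)\le\frac3{32N^2},\qquad \ell_j(q_k)\ge(1-\tau)(t_j-t_k)^2\ge\frac3{4N^2}.
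\]
By Lemma~\ref{lem:geo}(a) the balls are disjoint, so $v_g(B(o,R))\ge v_2N$. This exceeds $10R^2$ when $\vartheta\le cN/\log^2N$ and $c$ is small. Lemma~\ref{lem:area} gives $\|\nabla F(o)\|\le100LR$.

The same argument, with the points $Tq_j$ and the functions $\ell_j\circ T^{-1}$, gives $\|\nabla F(To)\|\le100LR$. Finally, $x>0$ on $P$, so $d(o,To)\ge\log(1/\eta)$. Lemma~\ref{lem:twopoints} yields $\alpha\log(1/\eta)\lesssim LR$.
\end{proof}

\section{Constructing admissible targets}

\subsection{Overview}

Both constructions have the form $d\nu=Z^{-1}e^{-V}dx$ on $K$, with $V\ge0$. The potential with respect to $v_g$ is
\begin{equation}\label{eq:F}
F=V+J+\log Z\le V+J+\log\vol K,\qquad J=\tfrac12\log\det g .
\end{equation}
By Jensen's inequality, $d\nu/d\mu\le1/\E_\mu e^{-V}\le e^{\E_\mu V}$. So $\nu\le e^\delta\mu$ follows from $\E_\mu V\le\delta$.

To check the latter, let $u$ be positive and concave on $K$ with supremum $1$. Shrinking $K$ toward near-maximizers of $u$ shows that $\mu(u<t)\le1-(1-t)^n\le nt$ for $0<t<1$. Hence
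\begin{equation}\label{eq:moment}
\E_\mu u^{-1/2}\le\int_0^\infty\min(1,n/s^2)\,ds=2\sqrt n .
\end{equation}
The next two lemmas control the term $J$ and the LSI constant.

\begin{lemma}\label{lem:J}
Let $g=D^2\phi$ with $\phi$ self-concordant. Then $\|\nabla J\|\le n$. If $\phi$ is regular, then $\|\nabla^2J\|,\|\nabla^3J\|\lesssim n$. If $\phi$ is a $\vartheta$-barrier, then
\[
J(x)+\log\vol K\le4n\big(\phi(x)-\phi(x^*)\big)+n\log(10\vartheta).
\]
\end{lemma}

\begin{proof}
We have $DJ[u]=\mathrm{Tr}\,\Gamma_u$, which gives the first claim. For $k\le3$, the derivative $D^kJ$ in unit directions is a sum of $O(1)$ traces of products of matrices $g^{-1/2}(D^jg)g^{-1/2}$ with $j\le3$. If $\phi$ is regular, these matrices have norm $O(1)$, so $\|D^kJ\|\lesssim n$. The covariant derivatives differ from these by contractions of lower derivatives with $\Gamma$ and $D\Gamma$, which have norm $O(1)$.

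For the last claim, follow $-\nabla\phi$ at unit speed from $x$. The value of $\phi$ falls at rate at least $1/4$ until $\|D\phi\|\le1/4$. At that moment we are within distance $1/2$ of $x^*$, by (S2) and Lemma~\ref{lem:geo}(b). So $d(x,x^*)\le4(\phi(x)-\phi(x^*))+1/2$. By (S3), $e^{J(x^*)}\vol K\le\omega_n(3\vartheta)^n\le(6\vartheta)^n$. Now use $\|\nabla J\|\le n$.
\end{proof}

The following criterion is a quantitative instance of the classical ground-state and Lyapunov methods~\cite{Dav89,CGWW09}.

\begin{lemma}\label{lem:lsi}
Let $g$ be the Hessian of a self-concordant function on $K$, and let $V$ be smooth. Suppose that for some $0<\lambda\le1\le a$,
\[
D^2V\succeq\lambda g,\qquad F\le a(1+\|\nabla F\|^2),\qquad\Delta F\le a(1+\|\nabla F\|).
\]
Then $\nu$ satisfies LSI with $1/\alpha\lesssim(a^3+n\log2n)/\lambda$.
\end{lemma}

\begin{proof}
Under $\mathrm{Ric}\succeq-\varrho g$, Wang's Harnack inequality~\cite{Wan97} states that for bounded $f\ge0$,
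\[
(e^{\Delta}f)(x)^2\le(e^{\Delta}f^2)(y)\,\exp\frac{\varrho\, d(x,y)^2}{1-e^{-2\varrho}} .
\]
Take $\varrho=2n$ and integrate over $y\in B(x,1/2)$. By Lemma~\ref{lem:geo}, this gives $\|e^\Delta\|_{2\to\infty}^2\le e^n/v_n$. By~\cite[Theorem 2.2.3]{Dav89}, every compactly supported Lipschitz $f$ with $\int f^2dv_g=1$ satisfies
\[
\int f^2\log f^2\,dv_g\le2\int\|\nabla f\|^2dv_g+\log\|e^\Delta\|_{2\to\infty}^2\le2\int\|\nabla f\|^2dv_g+Cn\log2n .
\]
Let $h$ be compactly supported and Lipschitz with $\E_\nu h^2=1$, and put $f=he^{-F/2}$. Integration by parts and the bound on $\Delta F$ give
\begin{align*}
\mathcal E(h)&=\int\Big(\|\nabla f\|^2+\big(\tfrac14\|\nabla F\|^2-\tfrac12\Delta F\big)f^2\Big)dv_g\\
&\ge\int\Big(\|\nabla f\|^2+\tfrac18\|\nabla F\|^2f^2\Big)dv_g-a^2 .
\end{align*}
Therefore
\[
\Ent_\nu(h^2)=\int\big(f^2\log f^2+Ff^2\big)dv_g\le8a\,\mathcal E(h)+b,\qquad b=9a^3+Cn\log2n .
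\]
The Brascamp--Lieb inequality~\cite{BL76} gives
\[
\Var_\nu h\le\E_\nu[Dh^T(D^2V)^{-1}Dh]\le\mathcal E(h)/\lambda.
\]
Rothaus' inequality~\cite[Section 5.1]{BGL14} is $\Ent_\nu(h^2)\le\Ent_\nu((h-\E_\nu h)^2)+2\Var_\nu h$. Combining the three bounds, after a cutoff of $h-\E_\nu h$, we obtain $\Ent_\nu(h^2)\le(8a+(b+2)/\lambda)\,\mathcal E(h)$.
\end{proof}

\subsection{Log barrier geometry}

Let $P$ be as in Theorem~\ref{thm:upper}, with slacks $s_i(x)=a_i^Tx-b_i$. The function $\phi=-\sum_i\log s_i$ is a regular $m$-barrier. The supremum $\bar s_i$ of $s_i$ on $P$ is attained at a vertex, where it is a ratio of subdeterminants. So $1/U\le\bar s_i\le U$. Define
\[
w_i=\log(\bar s_i/s_i)\ge0,\qquad\Phi=\tfrac12\sum_iw_i^2 .
\]
Since $g=\sum_idw_i^2$, the map $w:P\to\R^m$ is an isometric embedding. Its tangent space at $x$ is $\mathcal T=\{(a_i^Tv/s_i)_i:v\in\R^n\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and put $\Pi^\perp=I-\Pi$ and $W=\Diag(w)$. Norms on $\R^m$ are Euclidean.

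The next proof sorts the slacks by scale, in the spirit of the layered least squares method of Vavasis and Ye~\cite{VY96}.

\begin{lemma}\label{lem:normal}
There is $R\lesssim m^{3/2}\log(mU)$ such that $\|\Pi^\perp w\|\le R$ and $\|\Pi^\perp W\Pi\|\le R$ throughout $P$.
\end{lemma}

\begin{proof}
It suffices to bound $\|\Pi^\perp W\xi\|$ when $\xi$ is the all-ones vector or a unit vector in $\mathcal T$. In both cases $|\xi_i|\le1$, and $\xi_i=y_i/s_i$ with $y=Av-\beta b$ for some $v\in\R^n$ and $\beta\in\{0,1\}$. Let $E_\tau$ be the coordinate projection onto $I_\tau=\{i:w_i>\tau\}$. Then $W=\int_0^\infty E_\tau\,d\tau$, and $\|\Pi^\perp E_\tau\xi\|\le\sqrt m$ for all $\tau$.

Put $H=2nU^3$ and fix $\tau>\log H$. Choose $S\subset I_\tau$ indexing a basis of the span of the rows in $I_\tau$. Extend it to a set $S'$ of $n$ independent rows of $A$. Write $a_i=\sum_{j\in S'}c_{ij}a_j$. By Cramer's rule, $|c_{ij}|\le U$ and $c_{ij}\det A_{S'}$ is an integer. Let $h\in\R^n$ solve
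\[
a_j^Th=y_j\quad(j\in S),\qquad a_j^Th=0\quad(j\in S'\setminus S).
\]
For $j\in I_\tau$ we have $|y_j|\le s_j\le Ue^{-\tau}$. So $|a_i^Th|\le nU^2e^{-\tau}$ for every $i$.

If $i\in I_\tau$, then $a_i=\sum_{j\in S}c_{ij}a_j$, and therefore
\[
y_i-a_i^Th=\beta\Big(\sum_{j\in S}c_{ij}b_j-b_i\Big).
\]
The right side is an integer multiple of $1/\det A_{S'}$. The left side has absolute value at most $2nU^2e^{-\tau}<1/U$. Hence both vanish.

So the vector $(a_i^Th/s_i)_i\in\mathcal T$ agrees with $E_\tau\xi$ on $I_\tau$. Its other entries are at most $He^{w_i-\tau}$ in absolute value. Thus, for $\tau>\log H$,
\[
\|\Pi^\perp E_\tau\xi\|\le\sum_{i:\,w_i\le\tau}\min\big(\sqrt m,\ He^{w_i-\tau}\big).
\]
Integrating over $\tau$ gives $\|\Pi^\perp W\xi\|\le\sqrt m\log H+m(\sqrt m\log H+1)$.
\end{proof}

\begin{lemma}\label{lem:Phi}
We have $\|\nabla^2\Phi\|\le1+\min(R,\|w\|)$ and $\|\nabla^3\Phi\|\le5R$.
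\end{lemma}

\begin{proof}
Let $v_1,v_2,v_3$ be unit tangent vectors. Then $\sigma_k=Dw[v_k]$ are unit vectors in $\mathcal T$. Writing $\odot$ for the entrywise product, we have $D^2w[v_1,v_2]=\sigma_1\odot\sigma_2$. The covariant Hessian of an isometric embedding is the normal part of its second derivative, so $\nabla^2w[v_1,v_2]=\Pi^\perp(\sigma_1\odot\sigma_2)$. This has norm at most $1$, and
\begin{equation}\label{eq:hessPhi}
\nabla^2\Phi[v_1,v_2]=g(v_1,v_2)+\langle\Pi^\perp w,\ \sigma_1\odot\sigma_2\rangle .
\end{equation}
The first claim follows.

Now differentiate~\eqref{eq:hessPhi} covariantly along $v_3$. The two terms in which $\sigma_1$ or $\sigma_2$ is differentiated are each at most $R$. For the remaining term let $\Sigma=\Diag(\sigma_3)$. The space $\mathcal T$ is the range of $\Diag(s)^{-1}A$, whose derivative is $\Sigma\Diag(s)^{-1}A$. Hence $D\Pi[v_3]=\Pi^\perp\Sigma\Pi+\Pi\Sigma\Pi^\perp$. Using $\Pi^\perp\sigma_3=0$ and $\Sigma w=W\sigma_3$, we get
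\[
D(\Pi^\perp w)[v_3]=-\Pi^\perp W\sigma_3+\Pi^\perp\Sigma\Pi^\perp w-\Pi\Sigma\Pi^\perp w .
\]
By Lemma~\ref{lem:normal}, this has norm at most $3R$.
\end{proof}

\begin{lemma}\label{lem:coercive}
We have $\|w\|_\infty\le\sqrt m\,\|\nabla\Phi\|+(m+1)\log(2m)$.
\end{lemma}

\begin{proof}
We may assume $\|w\|_\infty\ge\log(2m)$. Averaging maximizers of the $m$ slacks gives a point $o\in P$ with $s_i(o)\ge\bar s_i/m$ for all $i$. The vector $\sigma=Dw(x)[x-o]$ has entries $\sigma_i=s_i(o)/s_i(x)-1$, so
\[
e^{w_i}/m\le1+\sigma_i\le e^{w_i}.
\]
Let $\sigma_j$ be the largest entry. Then $\sigma_j=\|\sigma\|_\infty\ge1$ and $w_j\ge\|w\|_\infty-\log m$. Every negative entry has $\sigma_i\ge-1$ and $w_i\le\log m$. Therefore
\[
\sqrt m\,\sigma_j\|\nabla\Phi\|\ge\langle w,\sigma\rangle\ge(\|w\|_\infty-\log m)\,\sigma_j-m\log m .
\]
Divide by $\sigma_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
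Take $V=\lambda\Phi$ with $\lambda=\delta/(8m^{3/2})$. Since $w_i^2/2\le4e^{w_i/2}$, inequality~\eqref{eq:moment} with $u=s_i/\bar s_i$ gives $\E_\mu V\le8\lambda m\sqrt n\le\delta$. The bounds on $\nabla^2F$ and $\nabla^3F$ follow from~\eqref{eq:F} and Lemmas~\ref{lem:J} and~\ref{lem:Phi}.

We check the hypotheses of Lemma~\ref{lem:lsi} with constants that do not involve $U$. First, $D^2\Phi=\sum_i(1+w_i)\,dw_i^2\succeq g$. Next, $\phi$ differs from $\sum_iw_i\ge0$ by a constant, so $\phi-\phi(x^*)\le m\|w\|_\infty$. Lemmas~\ref{lem:J} and~\ref{lem:Phi} now give
\[
F\le m\|w\|_\infty^2+4nm\|w\|_\infty+n\log(10m),\qquad\Delta F\lesssim n^2+n\sqrt m\,\|w\|_\infty .
\]
Finally, $\|\nabla\Phi\|\le(\|\nabla F\|+n)/\lambda$. By Lemma~\ref{lem:coercive}, $\|w\|_\infty\le(m/\delta)^{O(1)}(1+\|\nabla F\|)$. So Lemma~\ref{lem:lsi} applies with $a=(m/\delta)^{O(1)}$.
\end{proof}

\subsection{Exponentiated barrier geometry}

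\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\epsilon=1/(2\vartheta)$ and $E=e^{\epsilon\phi}\ge1$, so that $\psi=4E/\epsilon$. Write $\|\cdot\|_\phi$ for norms in the metric $D^2\phi$. Unmarked norms refer to $g=D^2\psi$.

\emph{The metric.} We have $D\psi=4E\,D\phi$ and $g=4E(D^2\phi+\epsilon D\phi D\phi^T)$. Hence
\begin{equation}\label{eq:sandwich}
4E\,D^2\phi\preceq g\preceq6E\,D^2\phi,\qquad \tfrac83E\|D\phi\|_\phi^2\le\|\nabla\psi\|^2\le4E\vartheta .
\end{equation}
For $2\le k\le5$, the chain rule expresses $D^k\psi$ as $4E$ times a sum over partitions of $\{1,\dots,k\}$. A partition with $j$ blocks contributes $\epsilon^{j-1}$ times one derivative of $\phi$ for each block. If $i$ of the blocks are singletons, this term has $\phi$-norm $O(\vartheta^{1-j+i/2})$. Since $k\ge2$, we have $i\le2(j-1)$. So $\|D^k\psi\|_\phi\lesssim E$, and
\begin{equation}\label{eq:decay}
\|D^k\psi\|\lesssim E^{1-k/2}\qquad(2\le k\le5).
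\end{equation}
For $k=3$ the constants are $\|D^3\psi\|_\phi\le4E(2+3\epsilon\sqrt\vartheta+\epsilon^2\vartheta^{3/2})\le15E$. Thus $\|D^3\psi\|\le15E/(4E)^{3/2}<2$. So $\psi$ is self-concordant and regular.

\emph{Smoothness.} By~\eqref{eq:decay}, $\|\Gamma\|\lesssim E^{-1/2}$ and $\|D\Gamma\|\lesssim E^{-1}$. We have $\nabla^2\psi[u,v]=g(u,v)-D\psi[\Gamma_uv]$. So $\nabla^3\psi$ is a sum of contractions of the types $D\Gamma\cdot D\psi$, $\Gamma\cdot D^2\psi$ and $\Gamma\cdot\Gamma\cdot D\psi$. With~\eqref{eq:sandwich}, this gives $\|\nabla^2\psi\|,\|\nabla^3\psi\|\lesssim\sqrt\vartheta$.

Take $V=\lambda\psi$ with $\lambda=\delta/(16\vartheta\sqrt n)$. Inequality~\eqref{eq:moment} with $u=e^{-\phi/\vartheta}$ gives $\E_\mu V\le\delta$. Lemma~\ref{lem:J} for $\psi$ gives $\|\nabla^2F\|,\|\nabla^3F\|\lesssim n$.

\emph{Isoperimetry.} We have $D^2V=\lambda g$ and $\Delta F\lesssim n^2$. Combine~\eqref{eq:F}, \eqref{eq:sandwich} and Lemma~\ref{lem:J} for $\phi$, and use $\phi\le2\vartheta E$. This gives
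\[
F\le\lambda\psi+\tfrac n2\log(6E)+4n\phi+n\log(10\vartheta)\lesssim n\vartheta E .
\]
If $\|D\phi\|_\phi\le1/4$, then $E\le2$ by (S2). Otherwise $E\le6\|\nabla\psi\|^2$ by~\eqref{eq:sandwich}. Since $\|\nabla\psi\|\le(\|\nabla F\|+n)/\lambda$, Lemma~\ref{lem:lsi} applies with $a=(2n\vartheta/\delta)^{O(1)}$.

\emph{Existence of $\phi$.} The entropic barrier~\cite{BE15} is the Legendre transform of $\Lambda(\theta)=\log\int_Ke^{\theta^Tx}dx$, and it is an $n$-barrier~\cite{Che21}. The derivative $D^k\Lambda[v,\dots,v]$ is the $k$th cumulant of a real log-concave random variable with variance $D^2\Lambda[v,v]$. The standardized moments of such a variable, of any fixed order, are bounded by absolute constants. Choose linear coordinates in which $D^2\Lambda=I$ at the point considered. Then $\|D^k\Lambda\|\lesssim1$ there for $3\le k\le5$. Differentiating the identity $D\Lambda(D\phi(x))=x$ up to four times gives the same bounds for $\phi$. So $\phi$ is regular, and subtracting a constant makes its minimum zero.
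\end{proof}

\section{Discussion}

Two questions are left open.
\begin{enumerate}
\item Theorem~\ref{thm:bodies} does not settle the case of non-semialgebraic bodies that have polylogarithmic approximations. There are polygons with infinitely many sides whose Hilbert geometry has polynomial volume growth~\cite{CV12}. Deciding whether some barrier on such a body carries an admissible target needs a finer invariant than volume.
\item We have not optimized the polynomials in Theorems~\ref{thm:upper} and~\ref{thm:exp}. Among regular self-concordant metrics on a convex body and targets $\nu\le e^\delta\mu$, what is the smallest possible $L/\alpha$ as a function of $n$ and $\delta$? In particular, can the dependence on $1/\delta$ be polylogarithmic?
\end{enumerate}

\end{document}
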